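\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, amsfonts}
\usepackage{hyperref}

\title{On the closed-form value of the dividend and capital injection problem for regular diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\maketitle

\begin{abstract}
We maximize the expected net present value (NPV) of dividends minus capital injections for a one-dimensional diffusion, with no monotonicity or concavity condition. The coefficients need only be measurable, non-degenerate and locally integrable. The two unit prices are continuous functions of the surplus, injections being dearer, and liquidation may be allowed. Over strategies that keep the surplus in a compact set, which is no restriction in the usual bail-out setting, the value function is a supremum of explicit expressions in the bivariate $q$-scale function. An optimal strategy exists on every compact state space, and also in the bail-out setting if the drift $\mu$ is continuous and $\mu(x)-qx\to-\infty$. It waits, then acts in one direction only, and after a finite time either liquidates or becomes a double barrier strategy. In the latter setting, the numbers of dividend bands and of injection bands are each at most the number of humps of $\mu(x)-qx$. Moreover, for any fixed volatility, a double barrier strategy with lower barrier zero is optimal at every injection cost if and only if this function is non-increasing.
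\end{abstract}

\section{Introduction}

For spectrally negative L\'evy processes, the $q$-scale function gives the expected NPVs of double barrier strategies, and thereby solves the bail-out dividend problem \cite{APP07}. Zhu \cite{Zhu22} asked how much of this survives without spatial homogeneity. For regular diffusions, that paper writes the expected NPV of a double barrier strategy through a bivariate $q$-scale function $W$; see also \cite{YW12}. It then selects the best such strategy when the volatility is constant, $\mu\le0$ and $\mu'<q$. The question behind the computation is whether $W$ solves the control problem itself, for an arbitrary diffusion and among all strategies. This paper shows that it does.

The solutions known to us rest on shape conditions that force a single pair of barriers. Shreve, Lehoczky and Gaver \cite{SLG84} assume $\mu'\le q$. A condition of this kind is also used with a bankruptcy option in \cite{ZY16}, and with a state-dependent dividend price in \cite{Fer19}. Matom\"aki \cite{Mat12} frees the lower barrier under unimodality conditions, and the recent study \cite{GMRR26} of bounded dividend rates assumes a concave drift. Without convexity, the usual link between singular control and optimal stopping can fail \cite{DFM15}. By contrast, optimal stopping of a one-dimensional diffusion has a general solution that needs no shape condition \cite{DK03}.

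Theorem \ref{T1} gives such a solution for two-sided singular control, under Assumptions \ref{A1} and \ref{A2} below. Only one building block has to be added to the double barrier strategy. We call it a \emph{ladder}: it moves the surplus in one direction, acting on a prescribed compact set, and its expected NPV is explicit in $W$. The value function is the supremum of the expected NPVs of strategies that wait, follow one ladder, and then liquidate or use a double barrier forever. On a compact state space the supremum is attained. The formula is variational, and Section \ref{S42} shows that an optimal ladder may need infinitely many bands even for a smooth drift.

We then determine when the ladders can be dispensed with. Consider the bail-out setting, with $g(x)=\mu(x)-qx$ continuous and tending to $-\infty$. If $g$ has at most $n$ humps, there are at most $n$ dividend bands and $n$ injection bands, whatever the volatility and the cost (Theorem \ref{T2}). Theorem \ref{T3} shows that the classical sufficient conditions are necessary. For each fixed volatility, a double barrier strategy with lower barrier zero is optimal at all costs exactly when $g$ is non-increasing. With a free lower barrier, one is optimal at all costs and volatilities exactly when $g$ is unimodal.

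Several ingredients have a history. Band strategies for jump models go back to \cite{Ger69}; see \cite{AM05}, and \cite{APP15} for their description by scale functions. Barriers that depend on the running minimum were used for one-sided control of an absorbed diffusion in \cite{DEO24}. We also use the concavity transformation of \cite{DK03}, Perron's method, and the construction of reflection by erasing excursions \cite{IM65}.

Section \ref{S2} introduces the scale function, the problem and the strategies. Section \ref{S3} contains the main results. Section \ref{S4} treats examples, including controlled drift and volatility.

\section{Preliminaries}\label{S2}

\subsection{Bivariate \textit{q}-scale functions and superharmonic functions}

Fix a discount rate $q>0$ and an interval $I\subset\mathbb{R}$ with non-empty interior. The interval may or may not contain its endpoints.

\begin{assumption}[Non-degeneracy and local integrability]\label{A1}
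The drift $\mu$ and the volatility $\sigma$ are Borel functions on $I$, $\sigma>0$, and $(1+|\mu|)/\sigma^2$ is integrable on every compact subset of $I$.
\end{assumption}

The scale density and the speed measure are
\[
s'(x)=\exp\Big(-\int^x\frac{2\mu(z)}{\sigma^2(z)}\,dz\Big),\qquad m(dx)=\frac{2\,dx}{\sigma^2(x)s'(x)}.
\]
We call $h\in C^1$ \emph{harmonic} if $d(h'/s')=qh\,dm$. This is the integrated form of $\frac12\sigma^2h''+\mu h'=qh$. A harmonic function is determined by its value and slope at one point, and it extends to all of $I$. Choose harmonic $h_1$ and $h_2>0$ with $h_1'h_2-h_1h_2'=s'$. The bivariate $q$-scale function of \cite{Zhu22} is
\[
W(x,y)=h_1(x)h_2(y)-h_2(x)h_1(y).
\]
Write $W^1=\partial_xW$ and $W^{12}=\partial_x\partial_yW$. The function $W^1(x,\cdot)$ is harmonic, with value $s'(x)$ and slope $0$ at $x$. Hence, for all $x,y$ and all $l<r$,
\begin{equation}\label{pos}
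W^1(x,y)\ge W^1(x,x)=s'(x),\qquad W^{12}(l,r)=qs'(r)\int_l^rW^1(l,z)\,m(dz)>0.
\end{equation}

A Lipschitz function $v$ on a compact interval $J\subset I$ is \emph{superharmonic} if the distribution
\[
\nu_v=qv\,m-(v'/s')'
\]
is a non-negative measure on the interior of $J$. This is a local property, and $\nu_v$ is then finite. For harmonic $h$ we have
\begin{equation}\label{wron}
d\big((v'h-vh')/s'\big)=-h\,d\nu_v .
\end{equation}
Taking $h=h_2$ shows that $v$ is superharmonic if and only if $v/h_2$ is a concave function of $h_1/h_2$, as in \cite{DK03}. This has three consequences.
\begin{itemize}
\item[(S1)] One-sided derivatives exist, and $v'(x-)-v'(x+)=s'(x)\nu_v(\{x\})\ge0$ at interior points.
\item[(S2)] If $h$ is harmonic, $h(x)=v(x)$ and $v'(x+)\le h'(x)\le v'(x-)$, then $v\le h$. At an endpoint of $J$ only the meaningful inequality is required.
\item[(S3)] A Lipschitz function that is an infimum or a pointwise limit of superharmonic functions is superharmonic.
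\end{itemize}
Integrating \eqref{wron} over $(c,b)$ with $h=W(\cdot,c)$ gives
\begin{equation}\label{step}
v(b)=\frac{W(b,c)}{W^1(b,c)}\,v'(b-)+\frac{W^1(b,b)}{W^1(b,c)}\Big(v(c)+\int_{(c,b)}W(z,c)\,\nu_v(dz)\Big).
\end{equation}

\subsection{The definition of the expected NPVs}

At surplus level $x$, a unit of dividend earns $\eta(x)$, a unit of injected capital costs $\varphi(x)$, and liquidation pays $G(x)$.

\begin{assumption}[Prices]\label{A2}
The functions $\eta,\varphi:I\to\mathbb{R}$ are continuous and $\eta<\varphi$. The function $G:I\to[-\infty,\infty)$ is upper semicontinuous.
\end{assumption}

A strategy $\pi$ from $x\in I$ is defined on some filtered probability space carrying a Brownian motion $B$. It consists of a stopping time $\zeta\le\infty$ and adapted c\`adl\`ag processes $U,D,R$ such that
\begin{equation}\label{sde}
U_t=x+\int_0^t\mu(U_\theta)\,d\theta+\int_0^t\sigma(U_\theta)\,dB_\theta-D_t+R_t,\qquad t\le\zeta .
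\end{equation}
Here $D$ and $R$ are non-decreasing, have no common jumps, and satisfy $D_{0-}=R_{0-}=0$. As in \cite{SLG84,Fer19}, the coefficients are evaluated at the controlled surplus. We require that
\begin{equation}\label{adm}
U\text{ stays in a non-random compact subset of }I,\qquad \E\int_{[0,\zeta]}e^{-qt}\,d(D_t+R_t)<\infty .
\end{equation}
The compact set may depend on $\pi$, and Theorem \ref{T1}(iii) relaxes this requirement. The expected NPV is
\[
V^\pi(x)=\E\Big[\int_{[0,\zeta]}e^{-qt}\big(\eta(U)\circ dD_t-\varphi(U)\circ dR_t\big)+e^{-q\zeta}G(U_\zeta)1_{\{\zeta<\infty\}}\Big],
\]
and the value function is $V(x)=\sup_\pi V^\pi(x)$. The symbol $\circ$ is the usual convention that a lump sum is valued by integrating the price over the levels it crosses. The \emph{bail-out setting} is the case
\[
I=[0,\infty),\qquad \eta\equiv1,\qquad \varphi>1\text{ constant},\qquad G\equiv-\infty .
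\]

\begin{remark}
A locally bounded Borel running reward $f$ adds no generality. Let $F$ solve $d(F'/s')=(qF-f)\,dm$. By It\^o's formula, the value with running reward $f$ is $F$ plus the value for the data $(\eta-F',\varphi-F',G-F)$.
\end{remark}

\subsection{Construction of double barrier and ladder strategies}\label{S23}

Let $l<r$ belong to $I$. Take a Brownian motion reflected at $s(l)$ and $s(r)$, change time, and apply $s^{-1}$, as in the Engelbert--Schmidt construction \cite[Section 5.5]{KS91}. This gives a strong Markov solution $X$ of \eqref{sde} in $[l,r]$, with continuous $D$ and $R$ that grow only at $r$ and $l$ respectively. With $\zeta=\infty$, it is the \emph{double barrier strategy} $(l,r)$.

It\^o's formula for the harmonic function with slopes $-1$ at $l$ and $1$ at $r$ proves \eqref{adm}. With slopes $\varphi(l)$ and $\eta(r)$ it gives the expected NPV in the form found in \cite{Zhu22}:
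\begin{equation}\label{db}
V^{l,r}(x)=\frac{\eta(r)W^1(l,x)-\varphi(l)W^1(r,x)}{W^{12}(l,r)},\qquad l\le x\le r .
\end{equation}
By \eqref{pos}, this is the only harmonic function with those two slopes. Write $\tau_z$ for the hitting time of $z$ by $X$. The Green function of $X$ gives
\begin{equation}\label{green}
\E_r\int_0^{\tau_l}(1+|\mu|+\sigma^2)(X_t)\,dt=\int_l^r\big(s(z)-s(l)\big)(1+|\mu|+\sigma^2)(z)\,m(dz)<\infty .
\end{equation}

Now let $E\subset I$ be compact, with $y=\max E$ and $w=\min E$. Its \emph{gaps} $(c_j,b_j)$ are the components of $[w,y]\setminus E$. The \emph{descending ladder} along $E$ takes the surplus from $y$ to $w$ using dividends only. It crosses $E$ by lump sums, and in each gap it reflects the surplus at $b_j$ until $c_j$ is reached. There may be no first gap, so a construction is needed.

If $w=y$, there is nothing to do. Otherwise let $X$ be the reflected diffusion in $[w,y]$, started at $y$ and run until $\tau_w$. Let $\underline X$ be its running minimum, and put
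\[
Y_t=X_t\wedge\min\big(E\cap[\underline X_t,y]\big),\quad Y^j_t=b_j\wedge X_{t\wedge\tau_{c_j}},\quad \Theta_j=\{t<\tau_{c_j}:X_t<b_j\}.
\]
The sets $\Theta_j\subset(\tau_{b_j},\tau_{c_j})$ are disjoint, and $Y=Y^j=X$ on $\Theta_j$. Let $\Theta$ be their union. Splitting $[Y_t,y]$ into its parts in $E$ and in the gaps shows that, for Lipschitz $f$,
\begin{equation}\label{split}
f(Y_t)=f(y)+\sum_j\big(f(Y^j_t)-f(b_j)\big)-\int_{\underline X_t}^y1_E(z)f'(z)\,dz .
\end{equation}
The series converges uniformly, so $Y$ is continuous. By Tanaka's formula,
\[
dY^j_t=1_{\Theta_j}\big(\mu(X_t)\,dt+\sigma(X_t)\,dB_t\big)-dD^j_t .
\]
Here $D^j$ is continuous and non-decreasing. It grows only when $X_t=b_j$ and $t<\tau_{c_j}$, in which case $Y_t=b_j$. Taking expectations and using \eqref{green}, we find
\[
\sum_j\E D^j_{\tau_w}\le y-w+\E\int_0^{\tau_w}|\mu(X_t)|\,dt<\infty .
\]
Thus \eqref{split} with $f(z)=z$ gives
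\[
dY_t=1_\Theta\big(\mu(Y_t)\,dt+\sigma(Y_t)\,dB_t\big)-d\widehat D_t,\qquad \widehat D_t=\sum_jD^j_t+\int_{\underline X_t}^y1_E(z)\,dz .
\]

We now erase the time outside $\Theta$. Set
\[
A_t=\int_0^t1_\Theta\,d\theta,\qquad T=A_{\tau_w}<\infty,\qquad \gamma_t=\inf\{\theta:A_\theta>t\}\wedge\tau_w .
\]
By the time-change theorems \cite[Section V.1]{RY99}, $\int_0^{\gamma_t}1_\Theta\,dB$ is a Brownian motion stopped at $T$. With this Brownian motion, $U=Y_\gamma$, $D=\widehat D_\gamma$ and $R=0$ solve \eqref{sde} on $[0,T]$, and $U_T=w$. This is the ladder.

On an interval where $A$ is constant we have $dY=-d\widehat D$, so that interval becomes a lump sum valued according to the convention $\circ$. The discounted dividends are therefore
\begin{equation}\label{paid}
\int_0^{\tau_w}e^{-qA_t}\eta(Y_t)\,d\widehat D_t=\int_Ee^{-qA_{\tau_z}}\eta(z)\,dz+\sum_j\eta(b_j)\int_0^{\tau_w}e^{-qA_t}\,dD^j_t .
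\end{equation}

The \emph{ascending ladder} goes from $y=\min E$ to $w=\max E$ using injections only. It is obtained by the symmetry $x\mapsto-x$, which replaces the prices $(\eta(x),\varphi(x))$ by $(-\varphi(-x),-\eta(-x))$. For both directions, $b_j$ denotes the end of the $j$th gap that is nearer to $y$, and $c_j$ the other end.

Finally, a \emph{three-stage strategy} proceeds as follows.
\begin{enumerate}
\item Do nothing until the surplus leaves an interval $(c,d)$ with $c,d\in I$. This stage may be omitted.
\item Follow one ladder, which may depend on the exit point.
\item At the end of the ladder, either liquidate or use one double barrier strategy forever.
\end{enumerate}
The first two stages end in finite time almost surely.

\section{Main results: the closed-form value function}\label{S3}

\subsection{Representation of the expected NPVs}

Consider a ladder along $E$ from $y$ to $w$. Let $p=\eta$ if it descends and $p=\varphi$ if it ascends. For $z\in E$ and a number $k$, define
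\begin{gather}
\Pi(z)=\prod_{\text{gaps between }y\text{ and }z}\frac{W^1(b_j,b_j)}{W^1(b_j,c_j)},\notag\\
\Lambda(y,E;k)=\int_w^y1_E(z)\Pi(z)p(z)\,dz+\sum_j\Pi(b_j)\,p(b_j)\frac{W(b_j,c_j)}{W^1(b_j,c_j)}+\Pi(w)\,k .\label{Lam}
\end{gather}
The integral is oriented, and $W(b_j,c_j)<0$ for an ascending ladder. Injections thus enter with the correct sign.

\begin{proposition}\label{P1}
\begin{itemize}
\item[(i)] The expected NPV of the ladder, with a reward $k$ received at its end, is $\Lambda(y,E;k)$. Also $\Pi(w)>0$.
\item[(ii)] Let $v$ be Lipschitz between $w$ and $y$ and harmonic on each gap. If $v'=p$ on $E\setminus\{w\}$, then $v(y)=\Lambda(y,E;v(w))$.
\end{itemize}
\end{proposition}

\begin{proof}
By symmetry we may assume that the ladder descends. Put $A^j_t=\int_0^t1_{\Theta_j}\,d\theta$. For harmonic $h$, It\^o's formula reads
\begin{equation}\label{itoj}
dh(Y^j)=qh(Y^j)\,dA^j+1_{\Theta_j}(h'\sigma)(Y^j)\,dB-h'(b_j)\,dD^j .
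\end{equation}
The stochastic integral is square integrable by \eqref{green}. Hence
\[
h(b_j)=h'(b_j)\,\E\int_0^{\tau_w}e^{-qA^j_t}\,dD^j_t+h(c_j)\,\E\, e^{-qA^j_{\tau_w}} .
\]
Since $W^1(b_j,c_j)>0$, the numbers $h'(b_j)$ and $h(c_j)$ can be prescribed freely. Comparison with \eqref{step} gives
\[
\E\int_0^{\tau_w}e^{-qA^j_t}\,dD^j_t=\frac{W(b_j,c_j)}{W^1(b_j,c_j)},\qquad \E\, e^{-qA^j_{\tau_w}}=\frac{W^1(b_j,b_j)}{W^1(b_j,c_j)} .
\]
Both random variables depend only on the segment of $X$ between $\tau_{b_j}$ and $\tau_{c_j}$. These segments are independent by the strong Markov property. For $z\in E$ we have $A_{\tau_z}=\sum_{c_j\ge z}A^j_{\tau_w}$, so $\E\, e^{-qA_{\tau_z}}=\Pi(z)$, and this number is positive. On the support of $dD^j$ we have $A_t=A_{\tau_{b_j}}+A^j_t$. Taking expectations in \eqref{paid} proves (i).

For (ii), apply \eqref{itoj} to $v$ on each gap and insert the result in \eqref{split}. Since $Y=\underline X$ whenever $\underline X\in E$, we obtain
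\[
dv(Y)=qv(Y)\,dA+1_\Theta(v'\sigma)(Y)\,dB-\eta(Y)\,d\widehat D .
\]
Taking the expectation of $e^{-qA_t}v(Y_t)$ at $t=\tau_w$ and using (i) gives the claim.
\end{proof}

\subsection{Representation of the value function}

For a compact interval $J=[\alpha,\beta]\subset I$, let $\cS(J)$ be the class of superharmonic functions $v$ on $J$ with $v\ge G$ and $\eta\le v'\le\varphi$ almost everywhere. The one-sided derivatives then obey the same bounds everywhere.

\begin{lemma}\label{L1}
If $v\in\cS(J)$ and $x\in J$, then $V^\pi(x)\le v(x)$ for every strategy that stays in $J$.
\end{lemma}

\begin{proof}
Extend $v$ affinely, without kinks at $\alpha$ and $\beta$. It is a difference of convex functions, and on $J$
\[
v''(dz)=2\sigma^{-2}(qv-\mu v')\,dz-s'(z)\,\nu_v(dz).
\]
Let $L^z$ be the local times of $U$ and let $v'$ be the left derivative. The Meyer--It\^o and occupation time formulas \cite[Chapter IV, Theorem 70 and Corollary 1]{Pro05} give, for $t\le\zeta$,
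\begin{equation}\label{ver}
\begin{split}
e^{-qt}v(U_t)={}&v(x)+M_t-\int_{[0,t]}e^{-q\theta}\big(v'(U)\circ dD_\theta-v'(U)\circ dR_\theta\big)\\
&-\frac12\int_Js'(z)\Big(\int_0^te^{-q\theta}\,dL^z_\theta\Big)\nu_v(dz),
\end{split}
\end{equation}
where $M$ is a local martingale. Drop the last term and use $\eta\le v'\le\varphi$. Then localize, take expectations, and pass to the limit by \eqref{adm} and dominated convergence. The claim follows from $v\ge G$.
\end{proof}

For $v\in\cS(J)$, the set $\cL=\{v=G\}$ is closed. If $v$ is $C^1$ on $J\setminus\cL$, we divide that set into
\[
\cD=\{v'=\eta\},\qquad \cR=\{v'=\varphi\},\qquad \cC=\{\eta<v'<\varphi\}.
\]
We call $v\in\cS(J)$ a \emph{solution on $J$} if it is $C^1$ on $J\setminus\cL$, it is harmonic on each component of $\cC$, and $\alpha\in\cR\cup\cL$, $\beta\in\cD\cup\cL$.

\begin{lemma}\label{L2}
The class $\cS(J)$ has a least element, and this element is a solution on $J$.
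\end{lemma}

\begin{proof}
The map $x\mapsto m([\alpha,x])$ is continuous and strictly increasing. So there is a function $\rho$, polynomial in this map, with $\eta<\rho s'<\varphi$ on $J$. For a large constant $C$, the function $C+\int_\alpha^x\rho s'\,dz$ belongs to $\cS(J)$.

By Lemma \ref{L1}, every member of $\cS(J)$ dominates $V^{\alpha,\beta}$. The slope bounds say that $v-\int\eta$ is non-decreasing and $v-\int\varphi$ is non-increasing, and these properties pass to infima. By (S3), the pointwise infimum $v$ of $\cS(J)$ belongs to $\cS(J)$.

Adopt the conventions $v'(\alpha-)=\varphi(\alpha)$ and $v'(\beta+)=\eta(\beta)$. Suppose that $x\notin\cL$ and
\[
v'(x+)\le\kappa\le v'(x-),\qquad \eta(x)<\kappa<\varphi(x).
\]
Let $h^\varepsilon$ be the harmonic function with value $v(x)-\varepsilon$ and slope $\kappa$ at $x$. By (S2), $h^0\ge v$. We claim that
\begin{equation}\label{claim}
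v=h^0\text{ on some non-degenerate subinterval of $J$ with endpoint }x .
\end{equation}
If not, there are arbitrarily small compact intervals $N$, neighbourhoods of $x$ in $J$, such that $h^0>v$ on the boundary of $N$ relative to $J$. Take $N$ so small that $v>G$ and $\eta<(h^0)'<\varphi$ on $N$. For small $\varepsilon>0$ we have $h^\varepsilon>G$ and $\eta<(h^\varepsilon)'<\varphi$ on $N$, and $h^\varepsilon>v$ on its relative boundary. Replacing $v$ by $v\wedge h^\varepsilon$ on $N$ gives a member of $\cS(J)$ that is smaller at $x$. This contradiction proves \eqref{claim}.

If $v'(x+)<v'(x-)$, any $\kappa$ strictly between them violates \eqref{claim}. Hence $v$ is $C^1$ off $\cL$, and our conventions give the conditions at $\alpha$ and $\beta$.

For $x\in\cC$, take $\kappa=v'(x)$. By \eqref{claim}, every point of $\cC\cap\operatorname{supp}\nu_v$ is isolated in that set from one side. The set is therefore countable. By (S1), $\nu_v$ has no atoms in $\cC$. Thus $\nu_v(\cC)=0$.
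\end{proof}

Define
\[
K(w)=\max\Big\{G(w),\ \sup_{l\le w\le r,\ l<r}V^{l,r}(w)\Big\},\qquad H(y)=\sup_E\Lambda\big(y,E;K(w)\big).
\]
Here $l,r\in I$. The second supremum is over the compact sets $E\subset I$ that have $y$ as their largest or smallest point, and $w$ is the opposite extreme point. By \eqref{db} and \eqref{Lam}, the functions $K$ and $H$ involve only $W$, $\eta$, $\varphi$ and $G$.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{itemize}
\item[(i)] For every $x\in I$, with $c,d$ ranging over $I$ and the value $+\infty$ allowed,
\begin{equation}\label{main}
V(x)=\max\Big\{H(x),\ \sup_{c<x<d}\frac{W(d,x)H(c)+W(x,c)H(d)}{W(d,c)}\Big\}.
\end{equation}
The formula remains true if only finite sets $E$ are used to define $H$.
\item[(ii)] If $I$ is compact, then $V$ is the unique solution on $I$. From every initial point, some three-stage strategy is optimal.
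\item[(iii)] Suppose that $\eta\ge0$, and that either $I$ contains its left endpoint or $G$ is bounded below. Then $V$ does not change if \eqref{adm} is replaced by two weaker requirements: $\E\int e^{-qt}\varphi(U)\circ dR_t<\infty$, and on each bounded time interval the path of $U$ is relatively compact in $I$. This applies in the bail-out setting.
\end{itemize}
\end{theorem}

\begin{proof}
Let $v$ be any solution on a compact interval $J=[\alpha,\beta]\subset I$.

\emph{Step 1: a ladder from each point outside $\cC$.} Let $y\in\cD$. The set $\cR\cup\cL$ is closed and contains $\alpha$, so it has a largest point $z$ below $y$. We choose the end $w$ of the ladder as follows.
\begin{itemize}
\item If $z\in\cL$, put $w=z$. Then $v(w)=G(w)$.
\item If $z\in\cR$, then $v'$ is continuous on $[z,y]$. Put $w=\min(\cD\cap[z,y])$, so that $w>z$ and $(z,w)\subset\cC$. On $[z,w]$ the function $v$ is harmonic with end slopes $\varphi(z)$ and $\eta(w)$. Hence $v(w)=V^{z,w}(w)$.
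\end{itemize}
In both cases $E=\{w\}\cup(\cD\cap(w,y])$ is compact, and its gaps lie in $\cC$. Proposition \ref{P1} gives
\begin{equation}\label{att}
v(y)=\Lambda(y,E;v(w)),\qquad v(w)\le K(w).
\end{equation}
So $v(y)$ is the expected NPV of this ladder, followed by liquidation or by the double barrier strategy $(z,w)$. The case $y\in\cR$ is symmetric. For $y\in\cL$ take $E=\{y\}$ and liquidate.

\emph{Step 2: waiting.} If $x\in\cC$, let $(c,d)$ be its component. Then $c,d\notin\cC$, and harmonicity gives
\begin{equation}\label{interp}
v(x)=\frac{W(d,x)v(c)+W(x,c)v(d)}{W(d,c)} .
\end{equation}
By It\^o's formula, the two weights are the discounted probabilities that the uncontrolled diffusion leaves $(c,d)$ at $c$ and at $d$. Thus for every $x\in J$, the number $v(x)$ is the expected NPV of a three-stage strategy that stays in $J$. By Lemma \ref{L1}, $v$ equals the value function $V_J$ of the problem confined to $J$. Together with Lemma \ref{L2}, this proves (ii).

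\emph{Step 3: the formula.} The right side of \eqref{main} is a supremum of expected NPVs of three-stage strategies, so it is at most $V(x)$. By \eqref{att} and \eqref{interp}, it is at least $V_J(x)$ for each $J\ni x$. Since $V=\sup_JV_J$, formula \eqref{main} follows.

To pass to finite sets, take $E$ from Step 1 and $\delta>0$. Start from $y_0=y$. While $y_i>w$, let $y_{i+1}$ be the smallest point of $E\cap[y_i-\delta,y_i)$. If that set is empty, let $y_{i+1}$ be the largest point of $E$ below $y_i$. Any two consecutive steps descend by more than $\delta$, so $w$ is reached after finitely many steps. Each interval $(y_{i+1},y_i)$ is either a gap of $E$, where $\nu_v$ vanishes, or has length at most $\delta$. Put $E_\delta=\{y_0,y_1,\dots,w\}$. Iterating \eqref{step} and using \eqref{pos}, we get
\[
0\le v(y)-\Lambda(y,E_\delta;v(w))\le\sum_i\int_{(y_{i+1},y_i)}W(z,y_{i+1})\,\nu_v(dz)\le\delta\,\nu_v\big((\alpha,\beta)\big)\max_{J\times J}W^1 .
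\]
Letting $\delta\to0$ completes the proof of (i).

\emph{Step 4: the larger class.} The functions $V_J$ increase to $V$ as $J$ grows, and their slopes lie between $\eta$ and $\varphi$. So either $V\equiv\infty$ and there is nothing to prove, or $V\in\cS(J)$ for all $J$ by (S3). In the second case, \e\-quation \eqref{ver} holds for $V$ along any strategy of the larger class, by localization. Moreover $V$ is bounded below, because it is non-decreasing and dominates $G$. Take expectations at localizing times. Monotone convergence for the two control terms and Fatou's lemma for $V(U)$ give $V^\pi\le V$.
\end{proof}

\begin{remark}
Formula \eqref{main} evaluates $W$ only at points of $I$. It therefore applies on $I=(0,\infty)$ without any classification of the boundary, for instance to geometric Brownian motion, a case excluded in \cite[Remark 2]{Zhu22}. Note also that on a path ending in liquidation, the strategy in (ii) uses at most one of the two controls. This is a pathwise form, for general diffusions, of the alternative between bankruptcy and perpetual rescue in \cite{LZ08,ZY16}.
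\end{remark}

\subsection{Selection of the barrier levels}\label{S33}

Throughout this subsection we work in the bail-out setting under Assumption \ref{A1}, and we suppose that
\begin{equation}\label{gass}
g(x):=\mu(x)-qx\ \text{ is continuous and }\ \lim_{x\to\infty}g(x)=-\infty .
\end{equation}
We say that $g$ has \emph{at most $n$ humps} if there are points $0=x_0\le x_1\le\dots\le x_{2n-1}<x_{2n}=\infty$ such that $g$ is non-decreasing on each \emph{rising piece} $[x_{2i-2},x_{2i-1}]$ and non-increasing on each \emph{falling piece} $[x_{2i-1},x_{2i}]$. For $n=1$ we call $g$ \emph{unimodal}.

Extend $V^{l,r}$ with slope $\varphi$ below $l$ and slope $1$ above $r$, which corresponds to an initial lump sum. We call the pair $(l,r)$ \emph{optimal} if $V=V^{l,r}$ on $[0,\infty)$.

\begin{theorem}\label{T2}
Under \eqref{gass}, $V$ is finite and $C^1$. From every initial point, some three-stage strategy ending in a double barrier strategy is optimal.

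If $g$ has at most $n$ humps, then each of the sets $\cD=\{V'=1\}$ and $\cR=\{V'=\varphi\}$ has at most $n$ components. The optimal ladders can then be taken along unions of at most $n$ intervals, possibly degenerate.

In particular, some pair $(l,r)$ is optimal if $g$ is unimodal, and one can take $l=0$ if $g$ is non-increasing.
\end{theorem}

\begin{proof}
Choose $\beta\ge1$ such that $g\le qV^{0,1}(0)$ on $[\beta,\infty)$. Let $v$ be the solution on $[0,\beta]$, extended with slope $1$. This extension is $C^1$, and on $(\beta,\infty)$ the density of $\nu_v$ with respect to $m$ is
\[
q(v(\beta)-\beta)-g\ge qv(0)-g\ge qV^{0,1}(0)-g\ge0 .
\]
So $v$ is a solution on every larger interval $[0,\beta']$. By Theorem \ref{T1}(ii), $V=v$ and the first assertions hold. The sets $\cR\ni0$ and $\cD\supset[\beta,\infty)$ are closed and disjoint.

Put $u=V-x$ and $\tilde u=V-\varphi x$, so that $u'\ge0\ge\tilde u'$. Since $d(1/s')=\mu\,dm$,
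\begin{equation}\label{ueq}
d(u'/s')=(qu-g)\,dm-d\nu_V,\qquad d(\tilde u'/s')=(q\tilde u-\varphi g)\,dm-d\nu_V .
\end{equation}
It follows that
\begin{equation}\label{ineq}
g\le qu\ \text{ on }\cD,\qquad \varphi g\le q\tilde u\ \text{ on }\cR\setminus\{0\}.
\end{equation}
Indeed, if the first inequality failed at a point, $u'$ would be negative just to its right. If the second failed, $\tilde u'$ would be positive just to its left.

Let $b$ be the right endpoint of a component of $[0,\infty)\setminus\cD$. Then $V$ is harmonic on some interval $[b-\varepsilon,b]$. The function $f=u(b)-u$ is positive on $[b-\varepsilon,b)$ and satisfies
\[
f(b)=f'(b)=0,\qquad \nu_f=(qu(b)-g)\,m .
\]
By (S2), $f$ cannot be superharmonic on any left neighbourhood of $b$. Hence
\begin{equation}\label{hopf}
g(z)>qu(b)\ \text{ for some $z<b$ arbitrarily close to $b$}.
\end{equation}
Together with \eqref{ineq}, this shows that $g(b)=qu(b)$ and that $b$ lies in a falling piece. Two such endpoints $b<b'$ satisfy $u(b)<u(b')$, hence $g(b)<g(b')$. They cannot lie in the same falling piece. So there are at most $n$ of them, and $\cD$ has at most $n$ components.

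Now let $l$ be the left endpoint of a component of $[0,\infty)\setminus\cR$. The same argument applied to $\tilde u(l)-\tilde u$ gives points $z>l$, arbitrarily close to $l$, with $\varphi g(z)>q\tilde u(l)$. Thus $\varphi g(l)\ge q\tilde u(l)$, with equality if $l>0$, and $l$ lies in a rising piece. Two such endpoints $l<l'$ satisfy
\[
\varphi g(l)\ge q\tilde u(l)>q\tilde u(l')=\varphi g(l'),
\]
so they cannot lie in the same rising piece. Hence $\cR$ has at most $n$ components.

The ladders in Step 1 of the previous proof run along the intersection of $\cD$ or $\cR$ with an interval, which gives the bound on their sets. If $n=1$, then $\cR=[0,l]$ and $\cD=[r,\infty)$ with $l\le x_1$, and so $V=V^{l,r}$. If $g$ is non-increasing, take $x_1=0$.
\end{proof}

\begin{theorem}\label{T3}
Fix $q$ and a drift $\mu$ satisfying \eqref{gass}. All volatilities below satisfy Assumption \ref{A1}.
\begin{itemize}
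\item[(i)] Fix any $\sigma$. Some pair $(0,r)$ is optimal for each $\varphi>1$ if and only if $g$ is non-increasing.
\item[(ii)] Some pair $(l,r)$ is optimal for each $\sigma$ and each $\varphi>1$ if and only if $g$ is unimodal. For the necessity it is enough to consider constant volatilities. If $\mu(0)\ge0$, any single volatility is enough.
\end{itemize}
\end{theorem}

\begin{proof}
Sufficiency is contained in Theorem \ref{T2}. For necessity, fix $\sigma$ and suppose that an optimal pair exists for each $\varphi>1$. Let $Q_\varphi$ and $P_\varphi$ be the sets of lower and upper barriers of the optimal pairs. Let $Q$ and $P$ be their unions over $\varphi>1$.

\emph{Step 1: conditions at the barriers.} Let $(l,r)$ be optimal. The function $u$ is constant on $[r,\infty)$, so $g\le qu(r)$ there by \eqref{ineq}. If $g(r)<qu(r)$, then \eqref{ueq} and harmonicity on $[l,r]$ make $u'$ negative just left of $r$. This is impossible. Arguing in the same way at $l$, we obtain
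\begin{equation}\label{bar}
g(r)=qu(r)=\max_{[r,\infty)}g,\qquad\text{and, if }l>0,\quad g(l)=\max_{[0,l]}g,\quad \varphi\mu(l)=qV(l).
\end{equation}
So $g$ is non-increasing on $P$ and non-decreasing on $Q$. Harmonicity also gives
\begin{equation}\label{flux}
\frac1{s'(r)}-\frac{\varphi}{s'(l)}=q\int_l^rV\,dm .
\end{equation}
Since $g(r)=qu(r)\ge qV(0)\ge qV^{0,1}(0)$, the barrier $r$ stays bounded while $\varphi$ does. On the other hand, $r\to\infty$ as $\varphi\to\infty$. Otherwise $V(r)=\mu(r)/q$ would stay bounded along a sequence on which $V^{l,r}(r)\to-\infty$ by \eqref{db}.

\emph{Step 2: $P$ and $Q$ are intervals.} Suppose that $(l,r)$ and $(l',r')$ are optimal for the same $\varphi$, with $r<r'$. Then $l'<r$, the function $V$ is harmonic on $[l',r']$, and $V'=1$ on $[r,\infty)$. So $(l',r'')$ is optimal for every $r''\in[r,r']$. Thus $P_\varphi$ is an interval, and so is $Q_\varphi$ by the same argument.

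For fixed $x$, the value $V(x)$ is a finite supremum of affine functions of $\varphi$, so it is continuous on $(1,\infty)$. Let $(l_k,r_k)$ be optimal for $\varphi_k\to\varphi>1$. Along a subsequence these pairs converge to some $(l,r)$. By \eqref{flux}, $l<r$, and by continuity of \eqref{db} the pair $(l,r)$ is optimal for $\varphi$.

Now let $z\notin P$. The sets $\{\varphi:P_\varphi\subset[0,z)\}$ and $\{\varphi:P_\varphi\subset(z,\infty)\}$ partition $(1,\infty)$, and both are relatively closed by the previous paragraph. One of them is therefore empty. Hence $P$ is an interval, and likewise $Q$.

\emph{Step 3: small costs.} Take optimal pairs $(l_k,r_k)\to(l_0,r_0)$ for a sequence $\varphi_k\downarrow1$. The corresponding functions satisfy $0\le u_k'\le\varphi_k-1$ and $qu_k(r_k)=g(r_k)$. Hence $qu_k\to g(r_0)$ locally uniformly. Passing to the limit in \eqref{ueq} on subintervals of $(l_0,r_0)$ shows that $g$ is constant on $[l_0,r_0]$. By Steps 1 and 2, $P\supset(r_0,\infty)$. So $g$ is non-increasing on $[l_0,\infty)$.

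In case (i) we may take $l_k=0$, which proves (i). In general, if $0\in Q$, then $Q\supset[0,l_0)$ and $g$ is unimodal.

\emph{Step 4: the lower barrier reaches zero.} An optimal lower barrier $l>0$ has $g(l)\ge g(0)$. So $l\le M$ for a constant $M$ that depends on neither $\sigma$ nor $\varphi$. Since $u$ is non-decreasing, \eqref{bar} gives
\begin{equation}\label{last}
\varphi\mu(l)=ql+qu(l)\le qM+g(r).
\end{equation}
If $\mu(0)\ge0$, the left side is non-negative, while the right side tends to $-\infty$ as $\varphi\to\infty$. Hence $0\in Q$.

In general, take $\varphi=2$ and let a constant volatility tend to infinity, with the normalization $s'(0)=1$. Then $s'\to1$ and $m\to0$ on compact sets. If $r$ stayed bounded along a sequence, so would $V$ on $[0,r]$, since $qV(r)=\mu(r)$ and $1\le V'\le2$. The identity \eqref{flux} would then give $-1=0$. So $r\to\infty$, and \eqref{last} forces $l=0$ for a large constant volatility. Steps 1--3 for that volatility show that $g$ is unimodal.
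\end{proof}

\begin{remark}
Under smoothness assumptions, the sufficiency of a non-increasing $g$ is due to \cite{SLG84}. The sufficiency of unimodality-type conditions is the theme of \cite{Alv00} for one-sided control and of \cite{Mat12} for two-sided control. We claim as new the formula and the optimal strategy without shape conditions in Theorem \ref{T1}, the bound for general $n$ in Theorem \ref{T2}, and the necessity in Theorem \ref{T3}.
\end{remark}

\section{Case study}\label{S4}

All examples below are in the bail-out setting.

\subsection{Mean-reverting, logistic and bistable drifts}

The two drifts studied in \cite{Zhu22} are $\mu(x)=-k_1x$ and $\mu(x)=k_1(e^{-k_2x}-1)$, with $k_1,k_2>0$. For both, $g$ is decreasing. A pair $(0,r)$ is thus optimal among all strategies for every volatility, in agreement with \cite{SLG84}.

For $\mu(x)=x(k-x)$ with $k>q$, the function $g$ is concave but not monotone. Some pair $(l,r)$ is always optimal. By Theorem \ref{T3}(i), for every volatility there is a cost at which $l$ must be positive.

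For $\mu(x)=x(x-1)(3-x)$ and $q<7/3$, the function $g$ falls, rises and falls again. There are at most two dividend bands and two injection bands, so \eqref{main} is a finite-dimensional maximization. Since $\mu(0)=0$, Theorem \ref{T3}(ii) shows that for every volatility there is a cost at which no double barrier strategy is optimal from all initial points.

\subsection{Smooth drifts with prescribed action sets}\label{S42}

Fix $\varphi>1$ and $\sigma\equiv1$. Let $\cR\ni0$ and $\cD$ be any disjoint closed subsets of $[0,\infty)$ such that $\cD$ contains a half-line. Choose a smooth $\rho:[0,\infty)\to[1,\varphi]$ with $\{\rho=1\}=\cD$ and $\{\rho=\varphi\}=\cR$. Choose a smooth $k\ge0$ that tends to infinity and is positive exactly on the interior of $\cD\cup\cR$. Put
\[
v(x)=\int_0^x\rho(z)\,dz,\qquad \mu=\frac{qv-\frac12\rho'-k}{\rho}.
\]
Then $\mu$ is smooth, \eqref{gass} holds, and $\nu_v=k\,m$. The function $v$ is a solution on $[0,\beta]$ for all large $\beta$, so $V=v$. Every such pair of closed sets is therefore the pair of action sets of a smooth model.

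By \eqref{ver}, an optimal strategy spends no time in $\{k>0\}$, pays dividends only on $\cD$, and injects only on $\cR$. Take $\cR=\{0\}$ and let $\cD$ have infinitely many non-degenerate components. From a large initial point $x$, the set $E$ of an optimal ladder must contain the interior of $\cD\cap[0,x]$, and it can contain no subinterval of $\cC$. So $E$ has infinitely many components.

\subsection{Diffusions with controlled drift and volatility}

Reinsurance and investment lead to feedback coefficients that may be discontinuous, which Assumption \ref{A1} allows. Let $\mathbb{A}$ be a compact metric space, and let $\mu(x,a)$ and $\sigma(x,a)>0$ be continuous on $[0,\infty)\times\mathbb{A}$. A strategy now also chooses a progressively measurable $\mathbb{A}$-valued process in \eqref{sde}.

\begin{proposition}
Put $g(x)=\max_a\mu(x,a)-qx$ and suppose that $g(x)\to-\infty$. There is a Borel feedback $a^*:[0,\infty)\to\mathbb{A}$ such that the value function equals that of the diffusion with coefficients $\mu(x,a^*(x))$ and $\sigma(x,a^*(x))$. It is therefore given by \eqref{main} for that diffusion. The conclusions of Theorem \ref{T2} hold with this $g$.
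\end{proposition}

\begin{proof}
Define
\[
\Phi(x,h,\kappa)=\min_{a\in\mathbb{A}}\frac{2\big(qh-\mu(x,a)\kappa\big)}{\sigma^2(x,a)} .
\]
This function is continuous, and it is Lipschitz in $(h,\kappa)$ locally uniformly in $x$.

For $J=[0,\beta]$, let $\cS^*$ be the intersection of the classes $\cS(J)$ over all constant actions. Using a countable dense set of actions, we see that its members satisfy $v''\le\Phi(x,v,v')\,dx$. They are thus superharmonic for every Borel feedback. By the proof of Lemma \ref{L1}, they dominate the expected NPV of every strategy that stays in $J$. The class contains $x+C$ for large $C$, and it has a least element $v$ as before.

A solution of $h''=\Phi(x,h,h')$ is superharmonic for every action. It is harmonic for a Borel feedback attaining the minimum, so (S2) holds for it and $v$. The proof of Lemma \ref{L2} therefore applies with these solutions as the $h^\varepsilon$, and with $\Phi(x,v,v')\,dx-v''$ in place of $\nu_v$. It shows that $v\in C^1$, that $v'(0)=\varphi$ and $v'(\beta)=1$, and that $v''=\Phi(x,v,v')$ on $\cC$.

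Choose $\beta$ as in the proof of Theorem \ref{T2}, computing $V^{0,1}$ for one fixed action. Extend $v$ with slope $1$; the extension is superharmonic for every action. Let $a^*(x)$ be a Borel minimizer in $\Phi(x,v(x),v'(x))$. Then $v$ is a solution for the feedback $a^*$ on all large intervals. It is attained by Theorem \ref{T1}, so it is the value function.

Finally, \eqref{ineq} holds for each constant action, hence for $g$. The inequality \eqref{hopf} and its analogue at $l$ were proved without using continuity of the drift. They hold for the feedback $a^*$, and hence for the larger function $g$. The count in Theorem \ref{T2} is then unchanged.
\end{proof}

\end{document}
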